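# WHAT SMOOTH TRANSFORMATIONS CAN AND CANNOT DO TO THE NEWTON METHOD AT A SINGULAR SOLUTION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

At a singular solution that is 2-regular in a kernel direction, the Newton method converges with ratio $1/2$ after any smooth transformation of variables. We ask how far this independence of coordinates extends. For solutions of corank one and finite multiplicity $m$ in $n\ge2$ variables, we characterize when the ratio $1-1/m$ survives all transformations. If, in addition, $m\ge3$ and the Jacobian determinant has nonzero gradient, then suitable transformations of variables produce each of the following from an asymptotically dense set of starting points: R-order at least $(2m-2)^{1/3}$, any small linear rate (any linear rate if $m=3$), or failure. For arbitrary corank, under transversality and nondegeneracy assumptions, transformations of variables and equations can give R-superlinear convergence from such a set exactly when the reduced equation has no quadratic terms. We also exhibit an isolated solution near which the method fails almost everywhere under every smooth transformation.

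**Key words:** nonlinear equation; Newton method; transformation of variables; transformation of equations; singular solution; 2-regularity; superlinear convergence.

**AMS subject classifications.** 65H10, 65J15, 49M15.

## 1 Introduction

Let $\bar x$ be a solution of
$$\Phi(x)=0, \tag{1.1}$$
where $\Phi:\mathbb R^n\to\mathbb R^n$ is smooth ($C^\infty$). A *transformation of variables* is a diffeomorphism $\varphi$ onto a neighborhood of $\bar x$. A *transformation of equations* is a diffeomorphism $\psi$ between neighborhoods of $0$, with $\psi(0)=0$. Given such a pair, one can apply the Newton method with unit steps to
$$\psi(\Phi(\varphi(z)))=0 \tag{1.2}$$
and return the iterates $x_j=\varphi(z_j)$. We denote this process by NM$(\varphi,\psi)$. When $\psi$ is the identity, it is the *Newton method with transformed variables* (NMTV) of Izmailov and Solodov [5].

In [5], transformations of both kinds are treated as perturbations of the Newton method, and are shown to preserve its local rate in two situations. At a nonsingular solution, convergence remains superlinear (see also [9] in the setting of optimization). At a singular solution where $\Phi$ is 2-regular in a kernel direction, the ratio remains $1/2$. This suggests the following question.

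*Is the rate of the Newton method at a singular solution a property of the equation, or of the coordinates in which it is written?*

The simplest case not covered by [5] is
$$\Phi(w,v)=(w,\ v^3+wv),\qquad \varphi(z)=(z^{(1)}+a(z^{(2)})^2,\ z^{(2)}). \tag{1.3}$$
For $a=0$ the NMTV converges with ratio $2/3$. As we shall see, for $a=-8$ it converges with R-order at least $4^{1/3}$, and for $a=-10.4$ it is driven away from the solution. Our results show that this sensitivity is a general phenomenon, and they delimit it.

- For corank one, finite multiplicity $m$ and $n\ge2$, Theorem 3.1 characterizes the solutions at which the ratio $1-1/m$ survives every transformation of variables. If the equations may be transformed too, it never survives for $m\ge4$ (Corollary 4.1).
- Suppose, in addition, that $\det\Phi'$ has nonzero gradient at $\bar x$. Then the hypothesis of [5] means $m=2$. For *every* other such solution, a transformation of variables gives R-order at least $(2m-2)^{1/3}$, while others give a continuum of linear rates, or failure (Theorem 3.2). For $m\ge6$ this order exceeds two.
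- Under transversality and nondegeneracy assumptions, the alternative between ratio $1/2$ and attainable superlinear convergence extends to every corank (Theorem 4.2).
- Some isolated solutions cannot be helped by any smooth transformation (Theorem 4.3).

The classical theory of the Newton method at singular solutions [1, 2] works in fixed coordinates. The closest earlier work is by Griewank and Osborne [4], who studied triple roots of the kind in (1.3) and found convergence with ratio near $2/3$, divergence, and chaotic behavior. Their divergent system $(\frac{29}{16}s^3-2st,\ t-s^2)$ is linearly equivalent to $\Phi\circ\varphi$ in (1.3) with $a=-32/3$. The reduction to a scalar recursion and the possibility of divergence for $m=3$ are due to them. What is added here is the description of what can be achieved by transforming a *given* equation, for all finite multiplicities and beyond corank one.

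Established ways of obtaining superlinear convergence at singular solutions modify the iteration or enlarge the system [3, 6, 7, 8]. Here the iteration is unmodified, and (1.2) is square and still singular. Like the linearizing transformation in [5, Section 3], our transformations depend on $\Phi$ and $\bar x$. The results are thus about the Newton method itself, and are not proposed as algorithms.

Section 2 collects the tools. Section 3 deals with transformations of variables, and Section 4 adds transformations of equations.

We use the following terminology. A sequence converging to $\bar x$ has

- *ratio* $\rho$ if $\|x_{j+1}-\bar x\|/\|x_j-\bar x\|\to\rho$;
- *root rate* $\rho$ if $\|x_j-\bar x\|^{1/j}\to\rho$ (convergence is R-superlinear if $\rho=0$);
- *R-order at least* $s>1$ if $\|x_j-\bar x\|=O(\theta^{s^j})$ for some $\theta\in(0,1)$.

A sequence that hits $\bar x$ is continued by $\bar x$. At any other point, a singular Jacobian means breakdown.

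A set is *starlike* if, with each point $x$, it contains the segment $(\bar x,x]$. It is *asymptotically dense* if the directions of its points, seen from $\bar x$, form an open dense subset of the unit sphere. A property holds *on a dense domain* if it holds for all starting points in some starlike, asymptotically dense set. Any two such sets intersect. We write $\alpha\asymp\beta$ if $\alpha=O(\beta)$ and $\beta=O(\alpha)$.

## 2 Preliminaries

Put $h=\varphi^{-1}$ and $\Psi=\psi\circ\Phi$. By the chain rule, a step $x\mapsto x^+$ of NM$(\varphi,\psi)$ is given by
$$\Psi(x)+\Psi'(x)\xi=0,\qquad h(x^+)=h(x)+h'(x)\xi. \tag{2.1}$$
These relations keep their form when $x$ is expressed in any smooth chart. They are also unaffected by a linear change of the equations or an affine change of $h$. We therefore work in charts centered at $\bar x$, and specify $\varphi$ by giving $h$. Root rates and R-orders do not depend on the chart.

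To show that a property holds on a dense domain, it suffices to find an open dense set of directions in a chart, each surrounded by a truncated open cone of good starting points. Indeed, a change of chart maps such a cone onto a set containing a smaller one around the image direction, and the union of these smaller cones is starlike and asymptotically dense.

Let $p=\dim\ker\Phi'(\bar x)\ge1$. After a linear change of the equations, the first $n-p$ of them have independent gradients at $\bar x$, and the others have zero gradient. Taking the former as coordinates gives an *adapted chart* $(y,v)\in\mathbb R^{n-p}\times\mathbb R^p$, in which
$$\Phi(y,v)=(y,\,G(y,v)),\qquad G'(0)=0. \tag{2.2}$$
The *reduced mapping* is $g(v)=G(0,v)$. We denote by $g_i$ its homogeneous Taylor terms, and by $m\ge2$ the least $i$ with $g_i\ne0$. For $p=1$, this is the multiplicity of $\bar x$. Whenever $m$ is finite, we put
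$$k=m-1,\qquad \kappa=1-1/m.$$

The mapping $\Phi$ is *2-regular* in the direction $\xi$ if the $p\times p$ matrix $B(\xi)=G_{vy}(0)\xi_y+G_{vv}(0)\xi_v$ is nonsingular. Thus 2-regularity in some kernel direction means that $m=2$ and $\det g_2'\not\equiv0$. For $p=1$, 2-regularity in *some* direction means that $\det\Phi'$ has nonzero gradient at $\bar x$.

The next fact is [5, Proposition 3.2] applied to $\psi\circ\Phi$, which inherits 2-regularity in kernel directions from $\Phi$. It builds on [2].

**Proposition 2.1** *If $\Phi$ is 2-regular at the singular solution $\bar x$ in a kernel direction, then for all smooth $\varphi$ and $\psi$, NM$(\varphi,\psi)$ converges with ratio $1/2$ on a dense domain.*

Our constructions rest on one observation. Suppose that a coordinate $w$ is a component of $\Psi$, and that $v$ and $w-A(v)$ are components of $h$. Then (2.1) gives $w^+=R_A(v,v^+)$, where
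$$R_A(v,v')=A(v')-A(v)-A'(v)(v'-v). \tag{2.3}$$
Thus $w$ stores information about the last step, and this information enters the next Jacobian. If $A$ is smooth and $A(v)=O(\|v\|^k)$ with $k\ge2$, then
$$R_A(v,v')=O\big(\max\{\|v\|,\|v'\|\}^{k-2}\,\|v'-v\|^2\big). \tag{2.4}$$
If $A$ is homogeneous of degree $i\ge2$, then
$$R_A(v,\kappa v)=c_iA(v),\qquad c_i=\kappa^i-1+i/m>0, \tag{2.5}$$
where positivity is Bernoulli's inequality.

We need a normal form that requires no nonlinear change of the equations. Its proof is a variant of that of the Morse lemma with parameters.

**Lemma 2.2** *Let $p=1$, $3\le m<\infty$ and $B\not\equiv0$. After a linear change of the equations, there is an adapted chart $(u,w,v)\in\mathbb R^{n-2}\times\mathbb R\times\mathbb R$ in which*
$$\Phi(u,w,v)=(u,\ w,\ \gamma(u,v)+wv).$$
*Here $g(v)=\gamma(0,v)=v^m+O(|v|^{m+1})$, and $\gamma(u,v)=Q(u)+O(\|(u,v)\|^3)$ with a quadratic form $Q$.*

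**Proof.** Choose $y=(u,w)$ linearly so that $G_{uv}(0)=0$ and $G_{wv}(0)=1$. Since $G_{vv}(0)=0$, the set $\Sigma=\{G_v=0\}$ is a smooth hypersurface tangent to $\{w=0\}$. With $s=G_w$, the pair $(u,s)$ is a chart on $\Sigma$.

Define $\gamma(u,s)=G-ws$ on $\Sigma$. Differentiation along $\Sigma$ gives $\gamma_u=G_u$ and $\gamma_s=-w$ there. Hence $\gamma'(0)=0$, $\gamma_{ss}(0)=0$ and $\gamma_{su}(0)=0$, and $\sigma=w+\gamma_s(u,s)$ is a defining function of $\Sigma$. The function $G-\gamma(u,s)-ws$ vanishes on $\Sigma$ together with its differential, so it equals $\sigma^2E$ with $E$ smooth.

For $\tilde v=s+\sigma\eta$, Taylor's formula gives
$$\gamma(u,\tilde v)+w\tilde v=\gamma(u,s)+ws+\sigma^2\Big(\eta+\eta^2\int_0^1(1-t)\gamma_{ss}(u,s+t\sigma\eta)\,dt\Big).$$
At $x=0$ the integral vanishes for every $\eta$. By the Implicit Function Theorem, there is a smooth $\eta=\eta(x)$ for which the last bracket equals $E$. Then $G=\gamma(u,\tilde v)+w\tilde v$. Since $\partial\tilde v/\partial v=1$ at $0$, the triple $(u,w,\tilde v)$ is a chart, and $\gamma(0,\cdot)$ has order $m$. Finally, divide $w$ and the last equation by the leading coefficient of $\gamma(0,\cdot)$. ∎

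**Lemma 2.3** *Let $T(r)=a/(2+r)^2$ with real $a\ne0$. If the orbit of $0$ on the Riemann sphere converges to an attracting cycle, then the basin of this cycle meets $\mathbb R$ in an open dense set.*

**Proof.** We use two facts about rational maps of degree at least two [10, Theorems 8.6 and 19.1]. Every attracting cycle attracts a critical point. If all critical orbits converge to attracting cycles, then the map is expanding on its Julia set, and every other orbit converges to an attracting cycle.

The critical points of $T$ are $-2$ and $\infty$, and $-2\mapsto\infty\mapsto0$. Hence $T$ is expanding on its Julia set, which is the complement of the basin. Suppose this set contained a real interval. Its images would be real intervals avoiding both critical points, so all iterates of $T$ would be injective on it. The spherical lengths of the images would then grow without bound, which is impossible. ∎

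## 3 Transformations of variables

Throughout this section $p=1$, $n\ge2$ and $m<\infty$. If $h$ is an adapted chart, the NMTV on the line $y=0$ is the scalar Newton method for $g$, and has ratio $\kappa=1-1/m$. We first determine when this ratio survives. Give the monomial $y^\alpha v^i$ the *weight* $2|\alpha|+i$.

**Theorem 3.1** *The following are equivalent.*

*(a) For every $C^2$-diffeomorphism $\varphi$, the NMTV converges to $\bar x$ with ratio $1-1/m$ from a nonempty open set of starting points.*

*(b) For every smooth $\varphi$, at least one sequence of the NMTV converges to $\bar x$ with ratio $1-1/m$.*

*(c) The Taylor series of $G$ in (2.2) contains no monomial $y^\alpha v^i$ with $\alpha\ne0$ and weight at most $m$.*

**Proof.** Clearly (a) implies (b). The Newton direction satisfies
$$\xi_y=-y,\qquad G-G_yy+G_v\xi_v=0. \tag{3.1}$$

Assume (c). By (2.1), there is $C$ such that $\|x^+-x-\xi\|\le C\|\xi\|^2$ whenever $x$ and $\xi$ are small. Consider the set
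$$\|y\|\le(9C+1)v^2,\qquad 0<|v|\le\varepsilon .$$
With $g_m(v)=cv^m$, on this set we have
$$G-G_yy=cv^m+O(|v|^{m+1}),\qquad G_v=cmv^k+O(|v|^m).$$
Thus $\xi_v=-v/m+O(v^2)$, and $\|\xi\|\le|v|$ if $\varepsilon$ is small. It follows that $\|y^+\|\le Cv^2$ and $v^+=\kappa v+O(v^2)$. In particular $|v|/3\le|v^+|<|v|$, so the set is invariant. On this set, the error in the original variables is a fixed nonzero vector times $v$, up to $O(v^2)$. This proves (a).

Now suppose that (c) fails. Let $\Gamma$ be the part of the Taylor series of $G$ of lowest weight $\mu$. It contains a monomial with $\alpha\ne0$. For real $q$, put
$$\Gamma_q=\Gamma-\Gamma_yy+(q-1)v\Gamma_v .$$
Passing from $\Gamma$ to $\Gamma_q$ multiplies the coefficient of $y^\alpha v^i$ by $1-|\alpha|-(1-q)i$. This factor is negative when $q<1$ and $\alpha\ne0$, because $G$ has no linear terms. Hence $\Gamma_{\pm\kappa}(\cdot,1)$ are nonzero polynomials, and we can choose $a\in\mathbb R^{n-1}$ with
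$$\Gamma_q\big(a(1-1/q')^2,\,1\big)\ne0\quad\text{for all } q,q'\in\{\kappa,-\kappa\}.$$

Take $h(y,v)=(y-av^2,v)$. Then $y_j=a(v_j-v_{j-1})^2$ for $j\ge1$. If a sequence converged with ratio $\kappa$, this would give $y_j=O(v_j^2)$, and hence $|v_{j+1}/v_j|\to\kappa$. Along a subsequence, $v_j/v_{j-1}\to q'$ and $v_{j+1}/v_j\to q$, with $q,q'\in\{\kappa,-\kappa\}$. Divide the second relation in (3.1) at $x_j$ by $v_j^\mu$ and pass to the limit. We obtain $\Gamma_q(a(1-1/q')^2,1)=0$, a contradiction. Thus (b) fails. ∎

If $m\ge3$ and $B\not\equiv0$, then $G$ contains a monomial of weight three with $\alpha\ne0$, so (c) fails. In this case much more is true.

**Theorem 3.2** *Let $\bar x$ have corank one and multiplicity $3\le m<\infty$, and let $\Phi$ be 2-regular at $\bar x$ in some direction. For each of the following properties there is a smooth $\varphi$ such that the NMTV has that property on a dense domain.*

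*(a) It converges to $\bar x$ with R-order at least $(2m-2)^{1/3}$.*

*(b) It converges to $\bar x$ with a prescribed root rate $\rho\in(0,\rho_m)$. Here $\rho_m>0$ depends only on $m$, and $\rho_3=1$.*

*(c) After finitely many steps it breaks down or leaves a fixed neighborhood of $\bar x$.*

Together with Proposition 2.1, this gives a converse to [5, Proposition 3.2]. Among solutions of corank one and finite multiplicity that are 2-regular in some direction, the rate is independent of $\varphi$ if and only if that direction can be taken in the kernel.

The convergence in (a) proceeds in cycles of three steps. The first step reduces $v$ by the factor $\kappa$, and stores in $w$ the value that makes the next step almost exact. The second step nearly annihilates $v$. The third nearly annihilates $w$, while hardly moving $v$.

**Proof.** *Step 1: the iteration.* In the chart of Lemma 2.2, take
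$$h(u,w,v)=\big(u,\ w-A(v)-\|u\|^2,\ v\big),$$
where $A(v)=av^k+O(|v|^{k+1})$ is a polynomial with $a\ne0$. Then (2.1) reads
$$u^+=0,\qquad v^+=v-\frac{\gamma-\gamma_uu}{\gamma_v+w},\qquad w^+=R_A(v,v^+)+\|u\|^2. \tag{3.2}$$
After the first step, therefore, $v^+=v-g(v)/(g'(v)+w)$ and $w^+=R_A(v,v^+)$.

Put $r=w/v^k$. If $u=0$, then uniformly for $r$ in compact subsets of $\mathbb R\setminus\{-k,-m\}$,
$$v^+=(q(r)+O(|v|))\,v,\qquad r^+=T(r)+O(|v|), \tag{3.3}$$
where
$$q(r)=\frac{k+r}{m+r},\qquad T(r)=aP\Big(1+\frac1{k+r}\Big),\qquad P(s)=1-ks^{k-1}+(k-1)s^k.$$
The polynomial $P$ has a double root at $1$, and $P(1/\kappa)=c_k\kappa^{-k}>0$. For $m=3$ we have $T(r)=a/(2+r)^2$.

*Step 2: the first iterates.* Let $x_0=t\xi$ with small $t>0$. Here $\xi$ lies near a direction satisfying $\xi_w\ne0$ and $\xi_w\xi_v+Q(\xi_u)\ne0$, and also $\xi_u\ne0$ if $n\ge3$. By (3.2),
$$v_1=v_0+tQ(\xi_u)/\xi_w+O(t^2),$$
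so $|v_1|\asymp t$. There are three cases.

1. If $n=2$, then $v_1-v_0=O(t^k)$, and (2.4) gives $r_1=O(t^{2k-2})=O(t^2)$.
2. If $n\ge3$ and $m\ge4$, then $w_1\asymp t^2$. Hence $v_2-v_1=O(t^{m-2})$, $|v_2|\asymp t$, and $r_2=O(t^{2m-6})=O(t^2)$.
3. If $n\ge3$ and $m=3$, then $r_1=r(\xi)+O(t)$, where
$$r(\xi)=\frac{aQ(\xi_u)^2+\xi_w^2\|\xi_u\|^2}{(\xi_w\xi_v+Q(\xi_u))^2}.$$

Suppose that the $T$-orbit of $0$ converges to an attracting cycle, and let $I$ be an open interval around a finite point $r_*$ of this cycle. Suppose also that either $r_*=0$, or the orbit of $0$ avoids $\{-k,-m\}$. We claim:

(E) *For an open dense set of directions, and locally uniformly in them, the method reaches in a bounded number of steps a point with $u=0$, $|v|\asymp t$ and $r\in I$.*

Let $\mathcal E$ be the set of real $r$ whose orbit enters $I$ without first meeting $\{-k,-m\}$. This set is open and contains $0$. By (3.3), the claim follows in cases 1 and 2.

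In case 3, $\mathcal E$ is dense by Lemma 2.3, since each iterate of $T$ takes the values $-k$ and $-m$ at only finitely many points. The numerator of $r(\xi)$ is a nonzero polynomial. Wherever it does not vanish, $r(\xi)$ is strictly monotone in $\xi_v$ locally. So the directions with $r(\xi)\in\mathcal E$ form an open dense set, and (3.3) again gives the claim.

*Step 3: choice of $A$.* The function $N(v)=v-g(v)/g'(v)=\kappa v+O(v^2)$ is smooth. Let $b(v)=b_0v^k+O(|v|^{k+1})$ be smooth, with $b_0\ne0$. By (2.5), the linear operator $A\mapsto R_A(v,N(v))$ sends $v^i$ to $c_iv^i+O(|v|^{i+1})$ for $i\ge2$. Solving degree by degree, we find a polynomial $A$ with
$$R_A(v,N(v))=b(N(v))+O(|v|^{3k}).$$
Its coefficient of $v^k$ is $a=b_0/P(1/\kappa)$, so $T(0)=b_0$.

Consider a point with $u=0$ and $v\ne0$ at which $\epsilon=|r|+v^{2k}$ is small. Number the subsequent iterates $1,2,3$. Then $v_1=N(v)+O(|vr|)$, and therefore
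$$|v_1|\asymp|v|,\qquad w_1=b(v_1)+O(|v|^k\epsilon). \tag{3.4}$$

*Step 4: item (a).* Take $b(v)=g(v)/v-g'(v)$, so that $b_0=-k$. Under $T$ we have $0\mapsto-k\mapsto\infty\mapsto0$. This cycle is attracting because $\infty$ is a critical point. By (E), on a dense domain the method reaches a point with $\epsilon$ as small as we wish.

By (3.4), $g'(v_1)+w_1=g(v_1)/v_1+O(|v|^k\epsilon)$. Hence
$$v_2=O(|v|\epsilon),\qquad w_2=a(k-1)v_1^k(1+o(1))\quad\text{as }\epsilon\to0 .$$
Thus $|g'(v_2)+w_2|\asymp|v|^k$, and by (2.4),
$$v_3-v_2=O(|v_2|\epsilon^k),\qquad w_3=O(|v_2|^k\epsilon^{2k}).$$
If $v_2=0$, the third iterate is $\bar x$. Otherwise $|v_3|\asymp|v_2|$ and $r_3=O(\epsilon^{2k})$, so the new value of $\epsilon$ is $O(\epsilon^{2k})$. All iterates in the cycle are $O(|v|)=O(\epsilon^{1/(2k)})$. Repeating the cycle gives R-order at least $(2k)^{1/3}$.

*Step 5: item (c) for $m\ge4$.* Take $b=-g'$. By cases 1 and 2 of Step 2, the method reaches a point with $|v|\asymp t$ and $\epsilon=O(t^2)$. By (3.4), $g'(v_1)+w_1=O(t^{k+2})$, whereas $|g(v_1)|\asymp t^{k+1}$. So either the Jacobian is singular, or the next step has length at least a constant times $1/t$.

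*Step 6: linear rates.* From now on $A(v)=av^k$. Suppose that the orbit of $0$ converges to an attracting cycle of period three, and that both the orbit and the cycle lie in $\mathbb R\setminus\{-k,-m\}$. Let $\rho^3$ be the absolute value of the product of $q$ over the cycle, and suppose $\rho\ne1$.

Take a small closed interval $I$, centered at a point $r_*$ of the cycle, on which $T\circ T\circ T$ is a contraction. By (3.3), there is $\varepsilon>0$ such that, for $|v|\le\varepsilon$ and $r\in I$, three steps return $r$ to $I$ and multiply $|v|$ by a factor close to $\rho^3$. By (E), this situation is reached on a dense domain.

If $\rho>1$, then $|v|$ eventually exceeds $\varepsilon$, which is property (c). If $\rho<1$, then $v\to0$. Consequently $r\to r_*$ along every third iterate, and the factors tend to $\rho^3$. Since $w=O(|v|^k)$, the root rate is $\rho$. It remains to find suitable values of $a$.

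Let $a=-k/P(1/\kappa)+\delta$ with small $\delta\ne0$. For $|r|\le\delta^2$ we have $|T(r)+k|\asymp|\delta|$. Also, $T\circ T$ has a zero of order $2k$ at $-k$. Hence $T\circ T\circ T$ and its derivative are $O(\delta^{2k})$ and $O(|\delta|^{2k-1})$, respectively, on $[-\delta^2,\delta^2]$. So it is a contraction of this interval, and the orbits involved are finite and avoid $\{-k,-m\}$. The number $\rho^3\asymp|\delta|$ depends continuously on $\delta$. This proves (b) with some $\rho_m>0$.

Finally, let $m=3$. Put $s=1+r/2$ and $\lambda=-a/8\in[1,1.3]$. Then $T$ becomes $s\mapsto1-\lambda/s^2$, we have $q=2s/(2s+1)$, and the excluded values are $s=0$ and $s=-1/2$. The point $r=0$ is mapped to $s=1-\lambda$, which lies in $J=[-3/8,\,1-\lambda]$.

The three successive images of $s\in J$ are
$$s'=1-\frac\lambda{s^2}<-6,\qquad s''=1-\frac{\lambda s^4}{(\lambda-s^2)^2}\in[0.973,1],\qquad s'''=1-\frac\lambda{(s'')^2}\in J.$$
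Here we used $(9/55)^2<0.027$ and $1.3/0.973^2<11/8$. Moreover,
$$\Big|\frac{ds'''}{ds}\Big|=8\Big(\frac{\lambda|s|}{(\lambda-s^2)s''}\Big)^3\le8\Big(\frac{24}{55\cdot0.973}\Big)^3<0.73 .$$
So $J$ contains an attracting fixed point of the third iterate, depending continuously on $\lambda$. For $\lambda>1$ the excluded values are avoided.

As $\lambda\to1$, this fixed point tends to $0$, and $\rho\to0$. For $\lambda=1.3$ we have $s\le-0.3$ and $s'>-14$, so
$$\rho^3\ge1.5\cdot\tfrac{28}{27}\cdot0.66>1.$$
This proves (c) for $m=3$ and, by continuity, (b) with $\rho_3=1$. ∎

For (1.3), Step 4 gives $A(v)=-8v^2$, and $\lambda=1.3$ gives $a=-10.4$. These are the values quoted in the Introduction.

## 4 Transformations of equations

Once the equations may be transformed as well, invariance of the ratio becomes exceptional.

**Corollary 4.1** *Let $p=1$, $n\ge2$ and $m<\infty$. Then NM$(\varphi,\psi)$ has a sequence converging to $\bar x$ with ratio $1-1/m$ for every pair of $C^2$-diffeomorphisms if and only if either $m=2$, or $m=3$ and $B\equiv0$.*

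**Proof.** If $m=3$ and $B\not\equiv0$, then condition (c) of Theorem 3.1 fails. If $m\ge4$, it fails for $\psi\circ\Phi$, where $\psi(y,s)=(y,s+b\|y\|^2)$ with suitable $b$.

In the remaining cases (c) holds. The Newton equation for $\psi\circ\Phi$ has the form $\Phi'(x)\xi=-\Phi(x)+O(\|\Phi(x)\|^2)$. On the invariant set in the proof of Theorem 3.1 we have $\Phi(x)=O(v^2)$. So $\psi$ changes $\xi_y$ by $O(v^4)$, and $\xi_v$ by $O(|v|^{4-k})=O(v^2)$. The same proof therefore applies. ∎

Transformations of equations also allow us to carry the acceleration over to any corank. We assume that $B$ is onto the space of $p\times p$ matrices. This means that $\Phi'$ is transversal at $\bar x$ to the manifold of matrices of corank $p$, and it requires $n\ge p^2$. We also assume that $\det g_m'\not\equiv0$. For $p=1$, the first assumption is the 2-regularity assumption of Theorem 3.2, and the second is automatic.

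**Theorem 4.2** *Let $p\ge1$ and $m<\infty$. Suppose that $B$ is onto and that $\det g_m'\not\equiv0$. Then there exist smooth $\varphi$ and $\psi$ such that NM$(\varphi,\psi)$ converges R-superlinearly to $\bar x$ on a dense domain if and only if $m\ge3$. In that case, R-order at least $2^{1/3}$ is attainable.*

The new difficulty is that $g_m'$ may be singular along some directions, which the iterates must avoid. We therefore aim the second step of each cycle at a point on a fixed good ray, rather than at zero.

**Proof.** For $m=2$, Proposition 2.1 excludes R-superlinear convergence on a dense domain. Let $m\ge3$.

*Step 1: the transformations.* The mapping $W(y)=G_v(y,0)\in\mathbb R^{p\times p}$ is a submersion at $0$. Complete it to a local diffeomorphism $y\mapsto(u(y),W(y))$ that vanishes at $0$, and set
$$\psi(y,s)=(u(y),\,W(y),\,s-G(y,0)).$$
Use $(u,W,v)$ as a chart, and now write $y$ for $(u,W)$. Then
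$$\Psi=(u,\ W,\ g(v)+Wv+E(y,v)),$$
where $E(0,v)$, $E(y,0)$ and $E_v(y,0)$ vanish identically. Hence $E_v=O(\|y\|\|v\|)$ and $E-E_yy=O(\|y\|^2\|v\|^2)$.

Take $h=(u,\,W-A(v),\,v)$, with
$$A(v)=ag_m'(v)+A_1(v),\qquad a=-\kappa^m/c_k .$$
Here $A_1$ is a homogeneous matrix polynomial of degree $m$, to be chosen below. With $D=g'(v)+W+E_v(y,v)$, the iteration is
$$u^+=0,\qquad D(v^+-v)=-g(v)+O(\|y\|^2\|v\|^2),\qquad W^+=R_A(v,v^+). \tag{4.1}$$

Fix a unit vector $e$ with $\det g_m'(e)\ne0$. Let $\mathcal C$ be any compact set of unit vectors that contains a neighborhood of $e$ in the sphere, and on which $g_m'$ is nonsingular. We follow three steps from a point with small $t=\|v\|>0$ and
$$u=0,\qquad v/t\in\mathcal C,\qquad \|W\|\le t^{k+3/2}. \tag{4.2}$$

*Step 2: the first iterate.* Euler's identity gives $g(v)=(g'(v)v-g_{m+1}(v))/m+O(t^{m+2})$. Therefore
$$v_1=\kappa v+d+O(t^{5/2}),\qquad d=\tfrac1m\,g_m'(v)^{-1}g_{m+1}(v)=O(t^2).$$
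By (2.3) and (2.5),
$$W_1=-\kappa^mg_m'(v)+c_mA_1(v)+a(\kappa^{k-1}-1)g_m''(v)[d,\cdot]+O(t^{k+3/2}).$$

*Step 3: the second iterate.* The matrix $D$ at the first iterate is $D_1=(\kappa^k/m)g_m'(v)+O(t^m)$. By (4.1) and Euler's identity,
$$D_1v_2=kg_m(v_1)+mg_{m+1}(v_1)+W_1v_1+E_v(y_1,v_1)v_1+O(t^{m+2}).$$
Substitute the expansions of $v_1$ and $W_1$.

The terms of degree $m$ add up to $(k\kappa^m-m\kappa^{m+1})g_m(v)=0$. In degree $m+1$, the vector $d$ appears only through
$$g_m'(v)d=g_{m+1}(v)/m\qquad\text{and}\qquad g_m''(v)[d,v]=kg_m'(v)d,$$
both of which are polynomials in $v$. The term involving $E_v$ contributes a polynomial of degree $m+1$ that is independent of $A_1$. Thus
$$D_1v_2=H(v)+\kappa c_mA_1(v)v+O(t^{m+3/2}),$$
where $H$ is a homogeneous polynomial mapping of degree $m+1$, independent of $A_1$.

By Euler's identity, every such mapping is a homogeneous matrix polynomial of degree $m$ applied to $v$. So we can choose $A_1$, independently of $\mathcal C$, such that
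$$H(v)+\kappa c_mA_1(v)v=(\kappa^k/m)\|v\|^2g_m'(v)e .$$
Then
$$v_2=t^2e+O(t^{5/2}),\qquad W_2=a(k-1)\kappa^kg_m'(v)+O(t^m).$$

*Step 4: the third iterate.* Now $D_2=W_2+O(t^m)$, so $D_2^{-1}=O(t^{-k})$. By (4.1) and (2.4),
$$v_3-v_2=O(t^{k+2}),\qquad W_3=O(t^{4k}).$$
Since $4k>2k+3$, the third iterate again satisfies (4.2), with $\|v_3\|=t^2(1+o(1))$. The intermediate iterates are $O(t)$. This gives R-order at least $2^{1/3}$.

*Step 5: the starting points.* Let $x_0=t\xi$, where $\det\xi_W\ne0$ and $\det g_m'(\xi_v)\ne0$. Such directions form an open dense set. Locally uniformly in $\xi$, we have $D=t\xi_W+O(t^2)$. Hence $v_1-v_0=O(t^2)$ and $W_1=O(t^{k+2})$. So $x_1$ satisfies (4.2) for small $t$, provided $\mathcal C$ also contains a neighborhood of $\xi_v/\|\xi_v\|$. ∎

Without assumptions of this kind, even convergence may be unattainable.

**Theorem 4.3** *For $x=(v,w)\in\mathbb R^2$, let $f=v^2+w^2$ and $\Phi(x)=(f,\,f^5v)$, so that $0$ is the only solution. For every smooth $\varphi$ and $\psi$, there is a ball around $0$ such that, from almost every starting point in it, NM$(\varphi,\psi)$ breaks down or leaves the ball.*

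**Proof.** The Jacobian of $\Phi$ is nonsingular exactly when $w\ne0$. The Newton equation is $\Phi'(x)\xi=-V(\Phi(x))$, where $V(s)=\psi'(s)^{-1}\psi(s)=s+O(\|s\|^2)$. Its two components give
$$2\langle x,\xi\rangle=-f+\beta(x),\qquad \xi_v=4v+\alpha(x)-V_2(f,0)/f^5, \tag{4.3}$$
where $\alpha=O(f)$ and $\beta=O(f^2)$ are smooth, and $V_2$ is the second component of $V$.

By (2.1), a step that begins and ends in a small ball has small $\xi$. If $V_2(\cdot,0)$ vanishes at $0$ to order at most five, then $|\xi_v|$ is bounded away from zero near $0$, and there is no such step. Otherwise the last term in (4.3) can be absorbed into $\alpha$. Then
$$\xi_w=-\frac{w^2+9v^2+O(\|x\|^3)}{2w},$$
with a smooth remainder.

Let $M:x\mapsto x^+$ be the iteration map, restricted to steps within the ball. Below, $o(1)$ refers to the radius of the ball tending to zero. Differentiating (2.1) gives
$$M'(x)=h'(x^+)^{-1}h'(x)\big(I+\xi'(x)+O(\|\xi\|)\big).$$
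Put $L=(w^2+9v^2)/(2w^2)\ge1/2$. The rows of the last factor are $(5+o(1),\,o(1))$ and $(O(L),\,L(1+o(1)))$. Hence
$$|\det M'|=L(5+o(1))\ge9/4$$
if the ball is small.

Next, each point $x^+$ has at most two preimages. To see this, substitute $\xi=h'(x)^{-1}(h(x^+)-h(x))$ into (4.3). We obtain
$$v^+-5v=0,\qquad 2\langle x,x^+\rangle-\|x\|^2=0,$$
up to smooth terms that vanish at $(x,x^+)=0$ to second and third order, respectively. The first equation determines $v$ as a smooth function of $(w,x^+)$, whose derivative in $w$ vanishes at the origin. After substitution, the left side of the second equation has second derivative $-2+o(1)$ in $w$. It therefore has at most two zeros.

Let $\Lambda$ be the Borel set of starting points whose sequences are well defined and stay in the ball. Then $M(\Lambda\setminus\{0\})\subset\Lambda$. Writing $|\Lambda|$ for its Lebesgue measure, the area formula gives
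$$\tfrac94|\Lambda|\le\int_{\Lambda\setminus\{0\}}|\det M'|\le2|\Lambda| .$$
Hence $|\Lambda|=0$. ∎

The R-orders in Theorems 3.2 and 4.2 are lower bounds, and we do not claim that they are optimal. We also leave open whether one can take $\rho_m=1$ in Theorem 3.2 for $m\ge4$.
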